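\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newcommand{\MIN}{\mathrm{MIN}}
\newcommand{\KS}{\mathrm{C}}
\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem*{corollary}{\textsc{Corollary}}
\newtheorem{lemma}{\textsc{Lemma}}
\theoremstyle{definition}
\newtheorem*{definition}{\textsc{Definition}}
\newtheorem{question}{\textsc{Question}}

\title{How verbose can a language be before its minimal programs\\ lose weak truth-table completeness?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meyer (1972) proved that in every G\"odel numbering the set of minimal programs is Turing equivalent to $0''$. What if we require a computable bound on the oracle queries, that is, a weak truth-table (wtt) reduction?

Say that a programming language has \emph{expansion} $\lambda$ if every $n$-bit program of any other language has an equivalent in it of length at most $\lambda n+O(1)$. We prove that the minimal programs are wtt-equivalent to $0''$ in every language with expansion less than $2$, and that this fails for some G\"odel numbering with expansion $20$. So the guarantee of completeness is lost at a constant factor. We do not determine its exact value.

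The counterexample is also an optimal decompressor for conditional Kolmogorov complexity. Thus wtt-completeness of minimal programs follows from universality but not from optimality.
\end{abstract}

\section{Minimal programs}

We order binary strings by length and then lexicographically, and identify them with natural numbers in this order. An \emph{interpreter} is a partial computable function $U(p,y)$. The program $p$ computes the partial function $U_p=U(p,\cdot)$. The set of \emph{minimal programs} is
\[
\MIN_U=\{p\colon U_q\ne U_p \text{ for all } q<p\}.
\]
This is a $\Sigma_2$ set, so it is many-one reducible to $0''$, the jump of the halting problem $0'$. The interpreter $U$ is a \emph{G\"odel numbering} if the programs of any other interpreter can be computably translated into equivalent $U$-programs.

A \emph{wtt-reduction} is a Turing reduction whose queries are bounded by a total computable function of the input. A \emph{tt-reduction} must in addition halt for every oracle. We call $\MIN_U$ \emph{wtt-complete} if $0''$ is wtt-reducible to it, and similarly for tt.

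Meyer~\cite{meyer} showed that $\MIN_U$ is Turing equivalent to $0''$ for every G\"odel numbering, and asked whether it is always tt-complete. For some numberings it is; see~\cite{schaefer,teutsch}. Stephan and Teutsch~\cite{st} showed that a related set, the set of shortest descriptions, can be tt-incomplete. The recent preprint~\cite{recent} is devoted to Meyer's question (we have seen only excerpts of it). A negative answer to that question follows from Theorem~\ref{negative} below, but we do not claim this consequence as new. Our subject is the weaker reducibility, and the amount of conciseness that forces completeness.

\section{How much optimality do we need?}

Bauwens, Kozachinskiy and Shen~\cite{bks} compare two requirements on an interpreter $U$. It is \emph{optimal} if the function $\KS_U(x|y)=\min\{|p|\colon U(p,y)=x\}$ is minimal up to an additive constant. It is \emph{universal} if for every interpreter $V$ there is a string $v$ such that $U_{vq}=V_q$ for all $q$. They ask which theorems depend on the choice of the interpreter, and whether some theorems need universality (their Questions 1 and 2).

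Strong reducibilities are a known source of such dependence. The set of random strings for plain complexity is always tt-equivalent to $0'$~\cite{kummer}, but the existence of a polynomial-time reduction from $0'$ to it depends on the machine~\cite{mil1,mil2}. For the overgraph of prefix complexity even the existence of a tt-reduction does~\cite{mp}. These results concern machines that lose only a constant number of bits. For minimal programs the relevant scale turns out to be much coarser.

\begin{definition}
An interpreter $U$ has \emph{expansion} $\lambda\ge1$ if for every interpreter $V$ there is a constant $c$ such that for each $q$ some $p$ satisfies $U_p=V_q$ and $|p|\le\lambda|q|+c$.
\end{definition}

We do not require that $p$ be computable from $q$. The interpreters that have some finite expansion are the polynomially bounded numberings of Teutsch and Zimand~\cite{tz}. Universal interpreters have expansion $1$. Those that are universal among prefix-free or prefix-stable interpreters have expansion $1+\varepsilon$ for every $\varepsilon>0$. An everyday language with byte strings as programs, idealized to allow unbounded memory and string literals, has expansion $4/3$: store $q$ in a base-64 literal.

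\begin{theorem}\label{positive}
If $U$ has expansion $\lambda<2$, then $\MIN_U$ is wtt-complete. Moreover, $0''$ is tt-reducible to $\MIN_U\oplus 0'$.
\end{theorem}

\begin{theorem}\label{negative}
There is a G\"odel numbering $U$ with expansion $20$, achieved by computable translations, such that $\MIN_U$ is not wtt-complete. This $U$ can be chosen to be optimal.
\end{theorem}

So the supremum of those $\lambda$ for which expansion $\lambda$ guarantees wtt-completeness lies between $2$ and $20$. We also get an example for Question~2 of~\cite{bks}, in the conditional setting.

\begin{corollary}
There are G\"odel numberings $U$ and $U'$, the first optimal and the second universal, such that $\KS_U(x|y)=\KS_{U'}(x|y)$ for all $x,y$, while $\MIN_{U'}$ is wtt-complete and $\MIN_U$ is not.
\end{corollary}

\begin{proof}
Take $U$ from Theorem~\ref{negative}. For every optimal interpreter there is a universal one with exactly the same conditional complexity function~\cite[Section~4]{bks}. Theorem~\ref{positive} applies to it.
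\end{proof}

Both theorems are proved by means of finite games, in the tradition of~\cite{mp}. Lemma~\ref{register} uses zero-error list decoding for a channel studied by Elias~\cite{elias}. The thin sets of Section~\ref{game} resemble the small sets of bushy tree forcing~\cite{km}, and the queue of Section~\ref{play} is a weighted relative of the latest appearance record~\cite{gh}.

\section{Expansion less than 2: completeness}

\subsection{How to write a bit}

A \emph{counter} is a device with a hidden \emph{value}, a natural number. At each stage it shows a \emph{reading}. The readings never decrease and are eventually equal to the value. We may \emph{stop} a counter, at most once. Then we learn its value, and this value is \emph{strictly greater} than the reading at the stage when we stopped it. From then on the reading is the value.

Subject to these rules the values are chosen by an adversary and may depend on our actions. We want to send a bit to someone who sees only the values.

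\begin{lemma}\label{register}
Let $b\ge2$ and $r>b\ln(rb^2)$. From $b$ and $r$ one can compute a function $F\colon\{0,\ldots,b-1\}^{2r}\to\{0,1\}$ and two strategies for $2r$ counters with values less than $b$. One strategy guarantees that $F$ maps the values to $0$, and the other that it maps them to $1$. Either may be started at any stage, provided that no counter has been stopped yet.
\end{lemma}

\begin{proof}
Choose words $w^0,\ldots,w^{rb-1}\in\{0,\ldots,b-1\}^r$ independently and uniformly. For a word $X$ of the same kind let
\[
L(X)=\{k\colon w^k_i\ne X_i\text{ for all } i\}.
\]
The probability that some list $L(X)$ has at least $r$ elements is at most
\[
b^r(rb)^r(1-1/b)^{r^2}\le\exp\bigl(r\ln(rb^2)-r^2/b\bigr)<1.
\]
So by exhaustive search we find words for which all the lists have fewer than $r$ elements. Call the counters (and their values) $X_1,\ldots,X_r,Y_1,\ldots,Y_r$, and let
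\[
F(X,Y)=1\iff Y_1+\ldots+Y_r\in L(X).
\]

To write $1$, stop all $Y_i$ and learn their sum $k$. Then stop $X_i$ if it ever shows $w^k_i$. Whether this happens or not, the value of $X_i$ differs from $w^k_i$. Hence $k\in L(X)$.

To write $0$, stop all $X_i$ and learn $L(X)$. Whenever the sum of the readings of the $Y_i$ belongs to $L(X)$, stop one more of them. This increases the sum, so each element of the list causes at most one stop, and we do not run out of counters. The final sum is not in $L(X)$.
\end{proof}

\subsection{Counters made of programs}

Let $U$ have expansion $\lambda<2$, and fix a rational $\mu$ with $\lambda<\mu<2$. Put
\[
b_n=2^{\lfloor\mu n\rfloor-n+2},\qquad r_n=2^{n-2}.
\]
For all large $n$ these numbers satisfy the hypothesis of Lemma~\ref{register}, and we use only such $n$. Reserve computably, for every $x$, a number $n(x)$ and numbers $n(x,z)$ for $z<b_{n(x)}$, so that all the reserved numbers are distinct.

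We construct an interpreter $V$. For each reserved $n$ we use its $2^{n+1}$ programs of length $n+1$ to compute functions $f_a$ and $g_a$ for $a<2^n$. They implement the \emph{counter $a$ of rank $n$} (we omit $n$ from the notation). The counters of the ranks reserved for $x$ are operated by a \emph{controller}, described in the next subsection. This is an algorithm with oracle $0'$ that works in stages and receives $x$ and an index of $V$. The definition of $V$ is effective in this index, so the recursion theorem allows us to assume that the index is correct.

The statement ``counter $a$ is stopped at stage $s$'' is uniformly $\Sigma_2$. Write it as $\exists u\,\forall v\,R(s,u,v)$ with decidable $R$, and let
\[
W_a=\{k\colon(\forall s,u<k)\,\exists v\,\neg R(s,u,v)\}.
\]
This is an enumerable initial segment of $\mathbb N$. If the counter is stopped at stage $s$, then $W_a$ is finite and contains $s$.

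Set $f_a(0)=a$ and extend $f_a$ by two rules, applied in parallel.
\begin{itemize}
\item When $k$ appears in $W_a$, set $f_a(y)=0$ for all $y\le k+1$ where $f_a$ is still undefined.
\item For each $p$ with $|p|\le\mu n$, at most once: if we find that $U_p(y)$ is defined while $f_a(y)$ is still undefined, set $f_a(y)=U_p(y)+1$.
\end{itemize}
Let $g_a$ be the restriction of $f_a$ to $W_a$.

Let $P_a$ be the set of programs $p$ such that $|p|\le\mu n$, $U_p(0)=a$, and $U_p$ agrees with $f_a$ wherever both are defined. This set is determined by a computable finite list of queries to $0'$. By the second rule, $U_p\subseteq f_a$ for every $p\in P_a$.

The \emph{value} of the counter is the number of distinct functions $U_p$ with $p\in P_a$. It equals $|\MIN_U\cap P_a|$, since $P_a$ contains all smaller equivalents of its elements. The \emph{reading} at stage $s$ is the number of distinct restrictions of these functions to $[0,s]$.

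\begin{lemma}\label{counters}
For all sufficiently large ranks $n$, these devices are counters, and the oracle $0'$ suffices to find their readings and the values of the stopped ones. For every rank $n$, at least $2r_n$ of them are \emph{small}, meaning that $|P_a|<b_n$.
\end{lemma}

\begin{proof}
The readings are computable from $0'$, do not decrease, and reach the value. Suppose that counter $a$ is stopped at stage $s$. Each rule then acts finitely often, so $f_a$ is finite. With $0'$ we find $f_a$, all its subfunctions $U_p$ for $p\in P_a$, and hence the value.

If $n$ is large, then $\lambda(n+1)+c\le\mu n$, where $c$ is the constant for $V$. So both $f_a$ and $g_a$ have programs in $P_a$. These two functions are different but have the same restriction to $[0,s]$. Therefore the value exceeds the reading at stage $s$.

Finally, the $2^n$ sets $P_a$ are disjoint and have fewer than $2^{\lfloor\mu n\rfloor+1}=2^{n-1}b_n$ elements in total.
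\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{positive}]
The \emph{pointer} for $x$ is the first small counter of rank $n(x)$. \emph{Register} $z$ consists of the first $2r_n$ small counters of rank $n=n(x,z)$. The content of a register is the bit $F$ of Lemma~\ref{register}.

The controller enumerates $0''$, using its oracle. As long as $x$ has not appeared, it looks at each stage at the reading $z$ of the pointer and starts writing $0$ in register $z$, unless this has been started already. If $x$ appears, it stops the pointer and learns its value $z'$. This value exceeds all the previous readings, so register $z'$ is untouched, and the controller starts writing $1$ there. Every strategy, once started, runs forever.

For all but finitely many $x$, Lemma~\ref{counters} applies to all the ranks reserved for $x$. Then $x\in0''$ if and only if the register indexed by the value of the pointer contains $1$. To evaluate this condition we need only the sets $P_a$ of the reserved ranks $n$, and $\MIN_U$ on strings of length at most $\mu n$. After a finite correction this is a tt-reduction of $0''$ to $\MIN_U\oplus0'$.

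It remains to recall the classical argument that $0'$ is wtt-reducible to $\MIN_U$. Let $V'_x$ be the constant function $t$ if the $x$th computation halts in exactly $t$ steps, and the empty function if it does not halt. It has a minimal $U$-program of length at most $2|x|+c'$. Run every minimal program within this bound, except the one for the empty function, on all inputs until it gives some output. The largest of these outputs bounds the halting time, if there is one.
\end{proof}

\section{Expansion 20: incompleteness}

In a G\"odel numbering every function of a standard list gets a program at a known place. The minimal programs reveal whether this function has occurred before, and this is $\Sigma_2$ information. We shall surround the program by programs for finite parts of the function, so that revealing this information looks like a move in a game. In that game we can keep the output of a given reduction unchanged.

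For $i\ge1$ let $m_i$ be the power of two in $[\kappa i^2,2\kappa i^2)$, and put
\[
d_i=120\,m_ii^4,\qquad T_i=128\,i^6,\qquad w_i=2T_id_i.
\]
The integer constant $\kappa$ is chosen so large that $\sum_i1/m_i\le1$ and
\begin{equation}\label{marks}
\binom{2m_i}{m_i}>3T_id_i+4i^2\quad\text{for all } i.
\end{equation}
By Kraft's inequality, applied to binary suffixes, we can computably choose pairwise disjoint sets $A_i\subseteq\mathbb N$, where $A_i$ is a residue class modulo $m_i$.

\subsection{A finite game}\label{game}

Board $i$ has $T_i$ rows of $w_i$ \emph{cells}. A set of cells is \emph{thin} if it has at most $d_i$ cells in each row. A \emph{state} of the board is a sequence
\[
(j_1,\beta_1,\ldots,j_{k-1},\beta_{k-1},j_k),\qquad 1\le k\le T_i,
\]
where $j_l$ is a cell of row $l$ and $\beta_l\in\{0,1\}^3$ is a \emph{label}. Let $Q_i$ be the set of states.

Fix a finite set $I$ of boards and a set $Z\subseteq\prod_{i\in I}Q_i$. A position $(s,J)$ consists of a point $s$ of this product and the set $J\subseteq I$ of boards already used. Alice chooses an unused board $i$, a label $\beta$, and a thin set $\Theta$. Bob must replace $s_i$ by a state that begins with $s_i\beta$ and whose new cells are outside $\Theta$. Board $i$ is then used. The position is \emph{safe} if $s\in Z$ and Bob has a strategy that answers all further moves and keeps the point in $Z$ after each of them. Safety is decidable, since the game is finite.

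\begin{lemma}\label{peeling}
For every finite $I$ and every colouring of $\prod_{i\in I}Q_i$ in two colours, there are a colour class $Z$ and a point $s^0$ such that $(s^0,\varnothing)$ is safe.
\end{lemma}

\begin{proof}
To get a random state of board $i$, choose a uniformly random state with $T_i$ cells (a \emph{branch}) and cut it after the $k$th cell, for a uniformly random $k$. On points we use the product measure. For a set $Y$ of points, let $\operatorname{Int}_iY$ consist of the points of $Y$ from which every move of Alice on board $i$ has an answer in $Y$.

We claim that $Y\setminus\operatorname{Int}_iY$ has measure at most $16/T_i$. Fix the other coordinates, and let $t$ be a state in this difference, with an unanswerable move $(\beta,\Theta)$. A random branch through $t$ continues with $\beta$ and then avoids $\Theta$ with probability at least $\frac18(1-T_id_i/w_i)=\frac1{16}$. In that case $t$ is the last state of $Y$ on the branch. (If $t$ has $T_i$ cells, it is the last one anyway.) A branch has at most one last state, so the probabilities of passing through such states $t$ add up to at most $16$. Dividing by $T_i$ proves the claim.

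Let $M_{-1}=1$, $M_k=2^{2^k}$ and $I_k=I\cap[M_{k-1},M_k)$ for $k\ge0$. By downward induction we define sets $P_k(Y)\subseteq Y$ from which Bob can stay in $Y$ as long as Alice uses only boards $i\ge M_{k-1}$, each at most once. For large $k$ let $P_k(Y)=Y$. Given the operator $P_{k+1}$, put
\[
X_0=Y,\qquad Y_t=P_{k+1}(X_t),\qquad X_{t+1}=Y_t\cap\bigcap_{i\in I_k}\operatorname{Int}_iY_t,
\]
and let $P_k(Y)=Y_{M_k-1}$. Starting in $Y_t$, Bob stays in $X_t\subseteq Y$ while Alice uses boards $i\ge M_k$. When she uses a board from $I_k$, he moves to $Y_{t-1}$. This happens fewer than $M_k$ times, as required.

Let $\delta_k$ be the largest possible measure of $Y\setminus P_k(Y)$. Then $\delta_k\le M_k(\delta_{k+1}+\sum_{i\in I_k}16/T_i)$. Since $M_0\cdots M_k\le2i^4$ for $i\in I_k$, we get
\[
\delta_0\le\sum_i\frac{32\,i^4}{T_i}=\frac14\sum_i\frac1{i^2}<\frac12.
\]
Take a colour class $Z$ of measure at least $1/2$, and any $s^0\in P_0(Z)$.
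\end{proof}

\subsection{The language}

Fix a universal interpreter $D$. For $i\ge1$ let $\psi_i=D_q$, where $1q$ is the binary expansion of $i$. Define $E_p(0)=p$ and $E_p(y)=D(p,y)$ for $y\ne0$. Let $U_{00p}=E_p$, and let $U_{01p}$ be the restriction of $D_p$ to $\{0\}$. Then $\KS_U\le\KS_D+2$, so $U$ is optimal. The empty program and the one-bit program $0$ compute the empty function.

The programs that begin with $1$ are called \emph{slots}. In their natural order they are divided into \emph{blocks}. Block $i$ consists, in this order, of
\begin{itemize}
\item three \emph{guards}, which compute the empty function, the restriction of $\psi_i$ to $\{0\}$, and $E_{\psi_i(0)}$ (empty if $\psi_i(0)$ is undefined);
\item $5i$ \emph{zones}, whose slots will compute subfunctions of $\psi_i$;
\item a \emph{last slot}, which computes $\psi_i$.
\end{itemize}
A zone has a \emph{leading slot}, followed row by row by a copy of board $i$ with three slots for each cell. The four functions computed by the guards and the last slot are the \emph{originals} of the block. The slots before the first zone of block $i$, and the originals placed there, are called \emph{outer} for this block.

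A zone has $1+3T_iw_i=O(i^{18})$ slots, so the first $i$ blocks have $O(i^{20})$ slots. Translation into $D$ and then into last slots shows that $U$ is a G\"odel numbering with expansion $20$. It remains to fill the zones.

The \emph{bit} of a slot is $1$ if no earlier slot computes the same function, and $0$ otherwise. For a state $s=(j_1,\beta_1,\ldots,j_k)$, the \emph{pattern} $\pi(s)$ assigns $1$ to the leading slot, the label $\beta_l$ to the cell $j_l$ for each $l<k$, and $0$ to all other slots of a zone.

\begin{lemma}\label{simple}
A slot of a zone, or a last slot, is in $\MIN_U$ if and only if its bit is $1$. On all other programs $\MIN_U$ is computable from $0'$ and does not depend on how the zones are filled.
\end{lemma}

\begin{proof}
Call a function \emph{simple} if it is some $E_p$ or its domain is contained in $\{0\}$. All the other programs compute simple functions. A simple function is determined by its behaviour at $0$ and by whether it is defined elsewhere, so $0'$ decides equivalence of these programs. Every simple subfunction of $\psi_i$ is computed by a guard of block $i$. So whenever a slot of a zone or a last slot is equivalent to one of the other programs, an equivalent guard precedes that slot. Both claims follow.
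\end{proof}

Let $H$ be the set of all $i$ such that $\psi_i$ is finite or differs from all outer originals of block $i$. This set is enumerable relative to $0'$. Its elements will be the boards on which Alice moves.

\subsection{Three commands}

The zones are operated by a \emph{manager}, an algorithm with oracle $0'$ that issues commands. It is described in Section~\ref{diag}. By the recursion theorem it knows an index of the whole construction.

The construction itself is computable. At step $t$ it simulates $t$ steps of the manager, using as oracle the part of $0'$ enumerated so far. A command is identified with the finite computation that produced it, including the oracle answers. It is \emph{in force} while it occurs in the simulation. If a negative answer turns out to be wrong, the command is \emph{withdrawn} and never returns. At each step we process withdrawals first. The commands of the run with the real oracle are \emph{true}; each of them comes into force and stays. Any other command that comes into force is eventually withdrawn.

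We enumerate the graphs of the originals, at most one pair per step, and write $\hat\psi_i$ for the current part of $\psi_i$. The \emph{size} of a finite function is its number of pairs. Guards and last slots contain the current parts of their originals. Each slot of a zone has a growing \emph{intended} content, and its \emph{real} content is the same unless the zone is frozen. The slot computes the union of its real contents. Initially a zone of block $i$ is \emph{idle}: all its intended contents are kept equal to $\hat\psi_i$.

There are three commands. In any run the manager applies each of them to a given zone at most once. The first two act on intended contents.

\medskip
\emph{Prepare} has as parameters a zone of block $i$, a state $s^0_i=(j_1,\beta_1,\ldots,j_k)$, and numbers $K$ and $N$. The cell $j_k$ is called the \emph{head}, and the slots of the rows after row $k$ are \emph{working slots}. The first slot of the head always follows $\hat\psi_i$. The other slots follow $\hat\psi_i$ until its size next grows to an element of $A_i$ greater than $K$. There they stop, at a function that we call $B_0$.

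Let $B_r$ consist of the first $|B_0|+2m_ir$ pairs of $\psi_i$. An \emph{$r$-mark} is $B_r$ together with exactly $m_i$ pairs of $B_{r+1}\setminus B_r$. All these \emph{auxiliary} functions have sizes in $A_i$. When $B_N$ has appeared, we put distinct $0$-marks in the slots of rows $1,\ldots,k-1$ where $\pi(s^0_i)$ has ones. The zone is now \emph{ready}. These marks and $B_0$ are its \emph{permanent} functions. If the command is withdrawn, the zone becomes idle again.

\medskip
\emph{Play} has as parameters prepared zones, one in each block $i\in I$, and a set $Z$ for which $(s^0,\varnothing)$ is safe. When all the zones are ready, it runs the procedure of Section~\ref{play} until the command is withdrawn. For now we need only the following. A prepared zone goes through \emph{rounds} $r=1,2,\ldots$, and the numbering continues from one play to the next. When round $r$ opens, the second slot of the head and all working slots get $B_r$, and the third slot of the head gets $B_{r+1}$. During the round a working slot may get an $r$-mark that has not been used in this zone before, and later it may get $B_{r+1}$.

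\medskip
\emph{Freeze}, applied to a zone of block $i$, takes effect at the first step when $|\hat\psi_i|\in A_i$. The real contents then keep the values intended at that step until the command is withdrawn. So after a true freeze all slots of the zone compute finite functions: if it never takes effect, then $\psi_i$ is finite.

\medskip
At a given step, a finite function is \emph{covered} for block $i$ if it is the real content of an outer slot at the beginning of the step.

\begin{lemma}\label{structure}
\textup{(a)} A slot of a z one of block $i$ computes either $\psi_i$ or a finite function with size in $A_i$.

\textup{(b)} A given function changes between covered and uncovered for block $i$ at most $16i^2$ times.

\textup{(c)} For $k\in A_i$, the set of functions of size $k$ covered for block $i$ has at most $4i^2$ elements and changes at most $8i^2$ times.
\end{lemma}

\begin{proof}
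(a) An intended content is always $\hat\psi_i$ or an auxiliary function. If it has size $k$, it contains the first $k-m_i$ pairs of $\psi_i$. This proves the claim for the union of the intended contents. The union of the real ones is the same, unless one freeze stays in effect forever. In that case all the sizes are in $A_i$.

(b), (c) Divide the outer slots into \emph{units}: single guards, single last slots, and zones. There are at most $4i+5i(i-1)/2\le4i^2$ units. Each unit holds one growing part of an original, possibly delayed. A zone may also hold auxiliary functions.

A function is present in a zone in the auxiliary role during at most one interval of time. Indeed, marks are not reused, $B_{r+1}$ passes directly from the third slot of the head to the second, and a new preparation uses strictly larger functions. Freezing only delays or skips contents, so it preserves this property.

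Thus a unit holds a given function during at most two intervals, which gives (b). Auxiliary functions of other blocks have sizes outside $A_i$. The growing part takes at most one value of size $k$, during one interval. This gives (c).
\end{proof}

\subsection{Playing without the oracle}\label{play}

The construction does not know which boards belong to $H$. It therefore answers a move on every board, in an order in which the boards from $H$ eventually come first. These answers have to be revised often, and revisions use up pairs of $\psi_i$, which may be finite. The order is chosen so that the pairs suffice.

Each zone of the play has a \emph{level} $\ell_i$, initially $1$. A \emph{period} of the zone is a maximal run of steps with the same number of functions $B_r$ contained in $\hat\psi_i$. At the first step of a period the level increases by $1$ if the following happened at some step of the previous period, during this play: $\hat\psi_i$ and the real content of some outer slot had the same restriction to $[0,\ell_i]$. (Real contents are again taken at the beginning of the step.) The zones stand in a \emph{queue} in increasing order of $d_i\ell_i$, with ties broken by $i$.

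Zone $i$ gives a \emph{signal} at the first step of the play, and at any later step at which
\begin{enumerate}
\item[(i)] its level increases; or
\item[(ii)] the truth value of ``$\hat\psi_i$ is covered'' changes; or
\item[(iii)] the set of covered functions of size $|B_r|$, $|B_r|+m_i$ or $|B_{r+1}|$ changes, where $r$ is its current round.
\end{enumerate}
If there are signals, take the first signalling zone in the queue as it was before this step. This zone and all those that stood behind it are \emph{redrawn}, in their new order. A redraw of zone $i$ assigns it a state $t_i$ as follows.
\begin{enumerate}
\item If this is redraw number $1,d_i+1,2d_i+1,\ldots$ of the zone in this play, open the next round. Otherwise replace the marks of the previous redraw by $B_{r+1}$, where $r$ is the current round.
\item Let $\beta$ be the label whose three bits say which of $\hat\psi_i$, $B_r$, $B_{r+1}$ are uncovered. Let $\Theta$ be the set of cells that have received marks in this round. It is thin.
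\item Let $J$ be the set of zones ahead of $i$. Consider the position with used set $J$, states $t_j$ for $j\in J$, and states $s^0_j$ elsewhere. Let $t_i$ be an answer to Alice's move $(i,\beta,\Theta)$ that leads to a safe position.
\item Put distinct, unused, uncovered $r$-marks in the working slots where $\pi(t_i)$ has ones.
\end{enumerate}
The zones that are not redrawn form an unchanged initial segment of the queue. So by induction every initial segment of the queue defines a safe position, and the answer in item~3 exists. The slots in item~4 lie outside $\Theta$, so they contain $B_r$. There are enough marks by~\eqref{marks} and Lemma~\ref{structure}(c). We still have to check that $B_{r+1}$ is available when round $r$ opens.

\begin{lemma}\label{count}
While its level is at most $\ell$, zone $i$ is redrawn at most $d_i\ell$ times in a play. So it opens at most $\ell$ rounds.
\end{lemma}

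\begin{proof}
We use induction on steps. Count the signals of zone $j$ at the steps that it enters with level at most $\ell$. There is one initial signal, and there are at most $\ell$ of type (i). By the induction hypothesis, the signals of type (iii) concern at most $\ell$ rounds. By Lemma~\ref{structure}(c) there are at most $24j^2\ell$ of them.

If $\hat\psi_j$ is covered at some step of a period, the next period starts with an increase of the level. So each level has at most one such period, and every signal of type (ii) that is not also of type (i) occurs in such a period. In one period $\hat\psi_j$ takes at most $2m_j$ values. By Lemma~\ref{structure}(b) we get at most $2m_j(16j^2+1)\ell$ of these signals. The total is at most
\[
60\,m_jj^2\ell=\frac{d_j\ell}{2j^2}.
\]

Define the \emph{age} of a signal of zone $j$ as $d_j\ell_j$, where $\ell_j$ is the level before the step. The number of signals of age at most $a$, over all zones, is then at most $\sum_j a/(2j^2)<a$. Each redraw of zone $i$ at level at most $\ell$ is accompanied, at the same step, by a signal of age at most $d_i\ell$.
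\end{proof}

Every increase of the level comes with a new function $B_r$. So in each play the number of opened rounds exceeds the number of newly appeared functions $B_r$ by at most one. The manager will ensure that at most $N-2$ play commands, true or not, use a given preparation. Since $B_N$ appeared before all these plays, $B_{r+2}$ is available whenever round $r$ opens. Thus the procedure is well defined, and $\hat\psi_i\ne B_{r+1}$.

\begin{lemma}\label{outcome}
Consider a true play command. If $i\in I\cap H$, then zone $i$ is redrawn finitely often; let $s^*_i$ be its last state. For $i\in I\setminus H$ let $s^*_i=s^0_i$. Then $s^*\in Z$.

Suppose also that zone $i$ gets no true freeze, that no outer slot computes one of its permanent functions, and that the earlier zones of its block compute functions of size at most $K$. Then the bits of zone $i$ form the pattern $\pi(s^*_i)$.
\end{lemma}

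\begin{proof}
If $i\notin H$, then $\psi_i$ is infinite and equals an outer original. Their current parts eventually agree on any fixed segment, so $\ell_i\to\infty$. Conversely, let $\ell_i\to\infty$. Then $\psi_i$ is infinite, and some fixed outer slot agrees with $\hat\psi_i$ on arbitrarily long segments at arbitrarily late steps. This slot computes $\psi_i$, so $i\notin H$ by Lemma~\ref{structure}(a).

Hence the zones from $H$ have bounded levels and are redrawn finitely often. They eventually form an initial segment of the queue. The corresponding position is safe, so $s^*\in Z$.

Under the additional assumptions, the slots of zone $i$ compute the unions of their intended contents. None of these functions occurs in the earlier zones of the block. The leading slot and the permanent marks have bit $1$. All other slots outside the head and the working rows repeat $B_0$, so they have bit $0$.

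If $i\notin H$, there are infinitely many rounds. The head and the working slots then compute $\psi_i$, which is an outer original. Their bits are $0$, and we get $\pi(s^0_i)$.

If $i\in H$, the zone gives no signals after its last redraw. A finite function is covered at all late steps if and only if an outer slot computes it. So the last marks have bit $1$, and the second and third slots of the head have the bits given by the last label $\beta$. The same holds for the first slot of the head if $\psi_i$ is finite. If $\psi_i$ is infinite, this slot has bit $1$ by Lemma~\ref{structure}(a). The first bit of $\beta$ is then also $1$: otherwise $\hat\psi_i$ would stay covered and the level would keep growing. The remaining working slots repeat the second or third slot of the head. We get $\pi(s^*_i)$.
\end{proof}

\subsection{Diagonalization}\label{diag}

The manager enumerates a set $S$, which is therefore $\Sigma_2$. To prove Theorem~\ref{negative} it suffices to ensure that $S$ is not wtt-reducible to $\MIN_U$.

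List all pairs $(\Phi_e,u_e)$ of an oracle algorithm and a partial computable bound on the lengths of its queries. Using $0'$, divide the blocks into consecutive nonempty \emph{groups} $[n_e,n_{e+1})$, with $n_0=1$. Group $e$ has $n_e$ \emph{witnesses} $\langle e,k\rangle$, $k<n_e$. The number $n_{e+1}$ is so large that, for every witness $x$ with $u_e(x)$ defined, all slots of length at most $u_e(x)$ lie in blocks before $n_{e+1}$.

The manager keeps a list of originals known to be finite. Note that if a slot is known to compute a finite function, then $0'$ can find this function and the bit of the slot. This applies to zones with a true freeze, and to all zones and the last slot of block $i$ when $\psi_i$ is on the list.

At each stage the manager makes one step in the enumeration of $H$. If a new element $j$ appears, it \emph{cancels} the standing attempts of all groups $e$ with $n_e>j$ and freezes their zones. Then it takes the first group $e$ that has no standing attempt, and makes \emph{attempts} for it until one succeeds. A successful attempt stands until it is cancelled. An attempt has three parts.

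\medskip
\emph{Choosing a colour.} Let $x$ be a witness of the group that has not been used in a successful attempt. Let $I$ be the set of blocks $i$ of the group for which $\psi_i$ is not on the list. In each of them take the first zone that has not been prepared; all zones before it have been frozen. For $s\in\prod_{i\in I}Q_i$ we form a guess at $\MIN_U$.
\begin{itemize}
\item Use the real answers wherever they are provided by Lemma~\ref{simple} (the other programs) or by the remark on finite functions above.
\item On the chosen zone of block $i\in I$ use $\pi(s_i)$.
\item On a zone of block $j$ that belongs to a standing attempt of an earlier group, use the pattern of its last state if $j$ has already appeared in $H$, and the pattern of its initial state otherwise. The last state exists by Lemma~\ref{outcome}, and $0'$ can find it.
\item In the last two cases use zeros on the rest of the block.
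\end{itemize}
The first rule takes precedence. Give $s$ colour $1$ if $u_e(x)$ is defined and $\Phi_e$, with this guess as oracle, outputs $1$ on $x$ and respects the bound. Otherwise give it colour $0$. The oracle $0'$ computes this colouring. Choose $Z$ and $s^0$ by Lemma~\ref{peeling}.

\medskip
\emph{Preparing the zones.} Let $K$ bound the sizes of all listed originals and of all functions computed in the frozen zones of the group. Go through $i\in I$ \emph{in decreasing order}. Issue a prepare command with state $s^0_i$, and ask whether the zone ever becomes ready under this command. If not, then $\psi_i$ is finite. If it does, find the permanent functions by simulation, and ask whether one of them equals an outer original. If so, that original is finite and has size greater than $K$.

In either of these two cases we have found a finite original that is not on the list. We add it to the list and freeze the zones prepared in this attempt, and the attempt \emph{fails}.

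Comparing an original with a known finite function takes two queries to $0'$. So the number of queries in this part has a bound $h$ that can be computed from $I$ beforehand. Use $N=2^h+2$ in the prepare commands. There are at most $2^h$ sequences of answers, hence at most $N-2$ play commands for one preparation, as promised.

\medskip
\emph{Starting the play.} If no failure has occurred, the attempt \emph{succeeds}. Issue the play command. Put $x$ in $S$ if and only if the colour of $Z$ is $0$.

\medskip
A run with wrong oracle answers simply halts if it lacks a zone or a witness.

\begin{proof}[Proof of Theorem~\ref{negative}]
Consider the true run. A failure in group $e$ adds to the list an original from a block before $n_{e+1}$, so the group has finitely many failures. Its attempts are cancelled at most $n_e-1$ times. So it has at most $n_e$ successful attempts, and the witnesses suffice.

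Suppose that a zone of block $i$ is prepared in an attempt that fails. Because of the decreasing order, the failure occurs at a block $i'\le i$. The new finite original is then one of the $4i$ originals of the first $i$ blocks. Thus block $i$ needs at most $4i+n_e\le5i$ zones. Hence the manager completes every stage, and every group gets an attempt that stands forever.

The zones of such an attempt satisfy all the assumptions of Lemma~\ref{outcome}. Indeed, they get no true freeze, and $K$ was chosen as required. Their permanent functions differ from the outer originals, since the attempt succeeded. They differ from all other functions of outer slots by Lemma~\ref{structure}(a), since the sets $A_j$ are disjoint. So the bits of these zones form the patterns $\pi(s^*_i)$.

The later zones of the same blocks get no true commands. Every command for them is withdrawn, so their slots compute $\psi_i$. So do the last slot of the block and, before all of them, the first slot of the head. Hence the rest of each of these blocks has zero bits.

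Now consider the final attempt of group $e$. When it was made, all elements of $H$ below $n_e$ had appeared, and the standing attempts of the earlier groups were final. By the two preceding paragraphs and Lemma~\ref{simple}, the guess made for the point $s^*$ is correct, and we know that $s^*\in Z$.

Suppose that $(\Phi_e,u_e)$ is a wtt-reduction of $S$ to $\MIN_U$. Then it outputs $1$ on the witness $x$ exactly when $Z$ has colour $1$, that is, exactly when $x\notin S$. This contradiction completes the proof.
\end{proof}

\section{Where exactly is the threshold?}

The constant $2$ has a simple source. With expansion $\lambda$ we get about $2^n$ counters with values up to about $2^{(\lambda-1)n}$, and Lemma~\ref{register} needs slightly more counters than values. The constant $20$ collects several losses that we did not try to minimize.

\begin{question}
Is there, for every $\lambda>2$, a G\"odel numbering with expansion $\lambda$ whose set of minimal programs is not wtt-complete? What happens at $\lambda=2$?
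\end{question}

By the second claim of Theorem~\ref{positive}, for a language with expansion less than $2$ the set $\MIN_U$ is tt-complete if and only if $0'$ is tt-reducible to it. For these languages Meyer's question is therefore a question about the ordinary halting problem.

\begin{question}
Is $0'$ tt-reducible to $\MIN_U$ for every $U$ that is universal among prefix-free interpreters?
\end{question}

\end{document}
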